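# Accelerated Learning over Time-Correlated Multiple Access Fading Channels: A Fourth-Root Law for the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the AGMA algorithm of Paul, Friedman and Cohen, $N$ nodes send momentum-based gradients simultaneously over a fading channel, without power control. Its analysis draws fresh channel gains at every iteration, whereas physical channels have memory. We ask how large the network must be for acceleration to survive at every coherence time, and we answer this for least-squares losses with condition number $\kappa$. Under Gauss–Markov or block fading, order $\kappa^{1/4}$ nodes suffice: we prove a finite-sample bound whose accelerated rate does not depend on the coherence time. For identical nodes and two standard Markov channels, we find the critical network size with its exact constant. Below it, some coherence time makes AGMA diverge exponentially with probability one. For arbitrary stationary fading, the critical order is $\kappa^{1/2}$. With the momentum schedule designed for convex losses, divergence occurs in arbitrarily large networks and at arbitrarily small stepsizes.

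## I. Introduction

A parameter server (PS) and $N$ wireless nodes wish to compute

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}F(\theta),\qquad F=\frac1N\sum_{n=1}^N f_n, \tag{1}$$

where only node $n$ knows $f_n$. If the nodes transmit analog gradients at the same time, the multiple access channel (MAC) adds them up. Without power control, each gradient enters the sum multiplied by a random gain.

Paul, Friedman and Cohen [1] combined this form of aggregation with Nesterov's momentum in the Accelerated Gradient-descent Multiple Access (AGMA) algorithm. Their bounds approach the noiseless accelerated rates as $N$ grows, under the assumption that gains are independent across iterations.

An iteration can be much shorter than the coherence time of the channel. Independent gains average out, and frozen gains only reweight the losses. Between these extremes, the channel varies on the time scale on which momentum makes the iterates oscillate, and the two can resonate. This raises a question: *how many nodes does AGMA need in order to accelerate, whatever the coherence time?*

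### A. Related Work

Gradient aggregation over fading channels was studied with power control in [2] and without it in [3]. Recent work treats non-coherent reception [4] and mobile nodes [5].

The stability of Nesterov's method under conditionally unbiased multiplicative noise is studied in [6]–[8]. With channel memory, the current gains are correlated with the current iterate, so those analyses do not apply. Acceleration under Markovian noise is studied in [9], [10]. The method of [10] handles general smooth strongly convex losses by randomized batching, and its sample bound multiplies $\sqrt\kappa$ by the mixing time. One can also treat fading as an arbitrary relative gradient error, as in [11]. That viewpoint underlies our $\kappa^{1/2}$ bound.

The closest work on the mechanism is by Banman et al. [12]. They identified parametric resonance of momentum methods under covariate shift, analyzed periodic shifts by Floquet theory, and examined random shifts experimentally. The weak-noise growth rate of a random oscillator is classical [13]–[15], and we use the phase-variable technique of that literature. We also use perturbed Lyapunov functions [16] and the curvature-dependent damping of Nesterov's method [17]. We are not aware of an earlier determination of the critical network size uniformly over coherence times.

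### B. Main Results

First, we prove a finite-sample bound for unmodified AGMA with heterogeneous least-squares losses. Outside a channel outage of probability $O(\sqrt\kappa/N^2)$, the error decays as $e^{-k/(8\sqrt\kappa)}$ down to a floor. Neither this rate nor the outage bound involves the coherence time $T$, which enters only the floor, through $\min\{T,\sqrt\kappa\}$. The key observation is that the energy injected by a curvature error nearly telescopes along a noiseless trajectory.

Second, we show that the fourth root is sharp. For identical nodes, the worst error exponent over coherence times and losses is, to leading order in each term,

$$\frac{\Lambda^2}{512N^2}-\frac1{\sqrt\kappa},$$

where $\Lambda$ is an explicit constant of the fading model.

Third, we show that the critical size is of order $\sqrt\kappa$ when all stationary channels are allowed. We also show that enlarging the network never makes the convex momentum schedule stable for all coherence times.

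## II. Preliminaries

For a random scalar, vector or matrix $Z$, write $[Z]_p=(\mathbb E\|Z\|^p)^{1/p}$, with the operator norm for matrices. The symbols $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Definition 1.** Let $u_k$ be a centered function of a stationary channel state. Let $\hat u_j$ be the conditional mean of $u_j$ given the states up to time $0$. For $T\in[1,\infty]$, the process is *$(\nu,T)$-regular* if

$$\Big[\,|u_0|+\sum_{j\ge0}|\hat u_{j+1}-\hat u_j|\,\Big]_4\le\nu,\qquad \Big[\sum_{j\ge0}|\hat u_j|\Big]_4\le\nu T. \tag{2}$$

The first condition limits how much the forecast oscillates. It does not limit how slowly the forecast decays.

We use two known inequalities.

**Lemma 1.** Let $Z_1,\dots,Z_N$ be independent and centered, and let $p\in\{2,4\}$. For Euclidean vectors, $[\sum Z_n]_p^2\le C\sum[Z_n]_p^2$. For matrices of order at most $2d$, the same holds with $C\log(2d)$ in place of $C$.

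**Lemma 2.** If $(Y_j)_{j\in\mathbb Z}$ is stationary and nonnegative, then for $t>0$,

$$\mathbb P\Big(\sup_{i\ge1}\frac1i\sum_{j=k-i}^{k-1}Y_j>t\Big)\le\frac{\mathbb EY_0}{t}.$$

Lemma 1 follows from the uniform smoothness of Schatten norms [18]. Lemma 2 is the maximal ergodic inequality [19].

## III. Network Model and Problem Statement

Each $f_n$ is a convex quadratic with Hessian $A_n$. The Hessians need not commute. Their average $A$ satisfies $\mu I\preceq A\preceq LI$, and $\kappa=L/\mu\ge16$. We measure heterogeneity by

$$B=\max_n\|A_nA^{-1}\|,\qquad G=\frac1N\sum_n\|g_n^*\|^2,\qquad g_n^*=\nabla f_n(\theta^*),$$

and we write $\bar B=B^2\log(2d)$.

The gain $h_{n,k}\ge0$ of node $n$ in slot $k$ is a function of that node's channel state. The state processes are stationary in time and i.i.d. across nodes. The gain has mean $\mu_h>0$ and variance $\sigma_h^2$. Put

$$u_{n,k}=\frac{h_{n,k}}{\mu_h}-1,\qquad \mathrm{CV}=\frac{\sigma_h}{\mu_h},\qquad R(j)=\mathbb E\,u_{n,0}u_{n,j}.$$

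When $R$ is summable, let $S(\vartheta)=\sum_{j\in\mathbb Z}R(j)e^{ij\vartheta}$.

Our main examples are two reversible Markov channels, with parameter $\rho\in[0,1)$ and coherence time $T=1/(1-\rho)$.

- **Gauss–Markov Rayleigh fading (GM).** Here $h_k=|\tilde h_k|$, where $\tilde h_{k+1}=\rho\tilde h_k+\sqrt{1-\rho^2}\,e_k$ and the $e_k$ are i.i.d. circular complex Gaussians.
- **Random holding (RH).** In each slot the gain is kept with probability $\rho$. Otherwise it is redrawn from a fixed bounded, nondegenerate law. This includes positively correlated Gilbert–Elliott channels.

Both are $(\nu,T)$-regular with $\nu$ independent of $T$. So is block fading with block length $T$ and a uniform offset (Lemma 3).

In both models, $R(j)=\sum_{l\ge1}s_l\varrho^{\,l|j|}$. For RH, $\varrho=\rho$ and the only nonzero weight is $s_1=\mathrm{CV}^2$. For GM, the Rayleigh envelope formula $\mathbb Eh_0h_j=\mu_h^2\,{}_2F_1(-\frac12,-\frac12;1;\rho^{2|j|})$ [20] gives $\varrho=\rho^2$ and $s_l=\binom{1/2}{l}^2$. Define

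$$\Lambda=\max_{x>0}\sum_{l\ge1}s_l\frac{2lx}{1+l^2x^2}. \tag{3}$$

Thus $\Lambda=\mathrm{CV}^2$ for RH, and $\frac14\le\Lambda\le\frac4\pi-1$ for GM.

The problem is to find how $N$ must grow with $\kappa$ so that AGMA keeps its accelerated rate for every $T$.

## IV. The AGMA Algorithm over a Channel with Memory

As in [1], the nodes correct the channel phase but not its gain, and the downlink is error-free. Starting from $\theta_{-1}=\theta_0$, AGMA computes

$$z_k=\theta_k+\eta_{k-1}(\theta_k-\theta_{k-1}),\qquad \theta_{k+1}=z_k-\beta\Big(\frac1N\sum_nh_{n,k}\nabla f_n(z_k)+w_k\Big). \tag{4}$$

The receiver noise $w_k\sim\mathcal N\big(0,\frac{\sigma_w^2}{E_NN^2}I\big)$ is independent across slots and of the channel. Here $E_N$ is the transmission power coefficient.

Except in Section V-D, we use the stepsize recommended in [1] and the limiting value of its strongly convex momentum schedule:

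$$\beta=\frac1{\mu_hL},\qquad\eta_k=\eta=\frac{1-q}{1+q},\qquad q=\kappa^{-1/2}. \tag{5}$$

The following picture is only a guide to the proofs. An eigendirection of curvature $\omega^2L$ oscillates at frequency about $\omega$ and decays at rate about $q+\omega^2/2$. Fading modulates its stiffness and amplifies it at rate about $\omega^2S(2\omega)/(8N)$. At the worst coherence time, this is of order $\omega/N$. Amplification therefore wins for some $\omega$ when $N^{-2}\gtrsim q$, that is, when $N\lesssim\kappa^{1/4}$.

## V. Performance Analysis

Write $\Delta_k=F(\theta_k)-F(\theta^*)$.

### A. Analyzing AGMA under Regular Fading

**Theorem 1.** *Let the fading be $(\nu,T)$-regular. For every $k$ there is an event $\mathcal O_k$, determined by the channel states, such that*

$$\mathbb P(\mathcal O_k)\le C\sqrt\kappa\,\Big(\frac{\bar B\nu^2}{N}\Big)^2 \tag{6}$$

*and*

$$\mathbb E[\Delta_k\mathbf 1_{\mathcal O_k^c}]\le20\,e^{-k/(8\sqrt\kappa)}\Delta_0+\frac{C}{\sqrt{\mu L}}\Big(\min\{T,\sqrt\kappa\}\frac{\nu^2G}{N}+\frac{d\sigma_w^2}{\mu_h^2E_NN^2}\Big). \tag{7}$$

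The proof is in Appendix B.

*1) Effect of the network size.* The outage probability is at most $p$ once $N\ge C\bar B\nu^2\kappa^{1/4}/\sqrt p$, for every $T$. Some outage must be allowed. A frozen Rayleigh channel makes the effective stepsize too large with positive probability.

*2) Effect of the coherence time on the error floor.* For $T=1$, the floor has the form obtained in [1], without assuming bounded gradients along the trajectory.

The factor $\min\{T,\sqrt\kappa\}$ is necessary. Take $A_n=A$, $\theta_0=\theta^*$ and $\sigma_w=0$. Let $g_n^*=\pm\sqrt G$ times a unit eigenvector of eigenvalue $\mu$, with balanced signs. For fixed $k$ and $N\to\infty$, the corresponding coordinate of $\sqrt N(\theta_k-\theta^*)$ is asymptotically normal with variance

$$\frac G{L^2}\sum_{0\le i,j<k}(i+1)(j+1)(1-q)^{i+j}R(i-j).$$

For GM or RH and $k\ge\sqrt\kappa$, this is of order $GL^{-2}\kappa^{3/2}\min\{T,\sqrt\kappa\}$. Multiplying by $\mu/(2N)$ gives the order of the fading term in (7).

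### B. The Critical Network Size under Markov Fading

Now let $f_n=F$ for all $n$ and $\sigma_w=0$, so that there is no floor. Define the error exponent

$$\gamma=\limsup_{k\to\infty}\frac1k\log\|\theta_k-\theta^*\|.$$

**Theorem 2.** *Fix GM, or RH with a given gain law. For every $\varepsilon>0$ there is $N_0$ such that the following hold whenever $N,\kappa\ge N_0$.*

*(a) For every $T$, $F$ and $\theta_0$, almost surely*

$$\gamma\le(1+\varepsilon)\frac{\Lambda^2}{512N^2}-\frac{1-\varepsilon}{\sqrt\kappa}.$$

*(b) There are $T$, $\theta_0$ and a loss $F$ on $\mathbb R^3$ with extreme eigenvalues $\mu,L$ such that almost surely*

$$\gamma\ge(1-\varepsilon)\frac{\Lambda^2}{512N^2}-\frac{1+\varepsilon}{\sqrt\kappa}.$$

The proof is in Appendix C. It establishes (b) for the lower limit as well, when the error is measured on two consecutive iterates.

*1) The threshold.* The critical network size is asymptotically

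$$\boxed{N^*=\frac{\Lambda}{16\sqrt2}\,\kappa^{1/4}.} \tag{8}$$

Below it, a destabilizing coherence time is of order $N$. The unstable eigenvalue, $L(\Lambda/16N)^2$, lies in the interior of the spectrum.

*2) Effect of momentum.* Let $\epsilon_k=\frac1N\sum_nu_{n,k}$. Without momentum, an eigenvalue $\lambda L$ has exponent $\mathbb E\log|1-\lambda-\lambda\epsilon_0|$, which does not depend on $T$. By Jensen's inequality, it is negative for all $\lambda\in(0,1]$ when $N>\mathrm{CV}^2$. The instability is thus caused by momentum.

*3) Effect of receiver noise.* Noise does not remove any of our lower bounds on $\gamma$. Given the gains, each coordinate of the noisy error is Gaussian, centered at its noiseless value $x_k$. Whatever its variance, its modulus is less than $|x_k|/k^2$ with probability at most $C/k^2$. The Borel–Cantelli lemma then applies.

### C. Analyzing AGMA under Arbitrary Stationary Fading

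**Theorem 3.** *(a) For the losses of Section III and any stationary fading of finite variance, (7) holds with $\min\{T,\sqrt\kappa\}\nu^2$ replaced by $\sqrt\kappa\,\mathrm{CV}^2$, and with*

$$\mathbb P(\mathcal O_k)\le C\sqrt\kappa\,\bar B\,\mathrm{CV}^2/N.$$

*(b) Fix $a\in(0,1)$ and put $M=\lceil\kappa^{1/4}\rceil$. Let*

$$h_{n,k}=\mu_h\big(1+a\cos(2\pi k/M+\varphi_n)\big),$$

*with independent uniform phases. If $N\to\infty$ and $N=o(\sqrt\kappa)$, there are identical losses and initial points for which $\mathbb P(\gamma>0)\to1$.*

The proof is in Appendix D. Part (b) shows that the first condition in (2) cannot be replaced by a moment bound in Theorem 1.

### D. Analyzing AGMA under the Convex Momentum Schedule

The schedule of [1, Theorem 2] does not use $\mu$. It satisfies $0<\eta_k<1$ and $1-\eta_k=O(1/k)$. It is analyzed there over a finite horizon, and we consider running it indefinitely.

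**Theorem 4.** *Use this schedule in the setting of Theorem 2. For every $\varepsilon>0$ there is $N_0$ such that the following hold for $N\ge N_0$.*

*(a) With $\beta=1/(\mu_hL)$, some $T$, $F$ and $\theta_0$ give $\gamma\ge(1-\varepsilon)\Lambda^2/(512N^2)$ almost surely.*

*(b) Fix any $T$, $F$ and $\theta_0\ne\theta^*$. For every sufficiently small $\beta>0$, almost surely,*

$$\gamma>0\ \text{ if }S(0)\ge(4+\varepsilon)N,\qquad\gamma<0\ \text{ if }S(0)\le(4-\varepsilon)N.$$

The proof is in Appendix E.

## VI. Numerical Illustration

The values here are evaluations of our asymptotic formulas, not simulations. For GM, (3) gives $\Lambda\approx0.27$, so $N^*\approx0.012\,\kappa^{1/4}$. For identical nodes, this suggests that tuning (5) is stable at realistic condition numbers. The main practical cost of memory is then the floor, which can rise by a factor of order $\sqrt\kappa$.

For large $T$, we have $S(0)\approx0.26\,T$. The convex schedule thus loses small-step stability at $T\approx15N$. The growth is slow: the exponent in Theorem 4(a) is about $1.4\times10^{-4}/N^2$.

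## VII. Conclusion

For least squares, with $\bar B$ and the gain law fixed, AGMA needs order $\kappa^{1/4}$ nodes to accelerate at every coherence time of the standard Markov channels. It needs order $\kappa^{1/2}$ nodes to do so on every stationary channel.

Two cases remain open. The proof of Theorem 1 uses linear dynamics and does not cover general convex losses. Also, band-limited channels such as Clarke's model are perfectly predictable, so only Theorem 3(a) applies to them.

## VIII. Appendix

### A. Lemmas and Remarks

**Lemma 3.** *GM is $(4,T)$-regular. RH and block fading are $(2[u_0]_4,T)$-regular. For GM and RH, with constants depending on the gain law, $S(0)\ge cT$ and*

$$\sup_TS(\vartheta)=\Lambda/\vartheta+O(1),\qquad0<\vartheta\le\pi. \tag{9}$$

*Some $T\asymp1/\vartheta$ attains the supremum up to $O(1)$.*

*Proof.* For RH, $\hat u_j=\rho^ju_0$. For block fading, include the position within the block in the state. Then $\hat u_j=u_0$ until the block ends, and $\hat u_j=0$ afterwards.

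For GM,

$$1+\hat u_j=\mu_h^{-1}\,\mathbb E_e\big|\rho^j\tilde h_0+\sqrt{1-\rho^{2j}}\,e\big|.$$

Both coefficients are monotone in $j$. The triangle inequality gives $\sum_j|\hat u_{j+1}-\hat u_j|\le2+|u_0|$ and $|\hat u_j|\le\rho^j(2+|u_0|)$. Since $\mathbb Eu_0^4=32/\pi^2-3<1$, regularity follows.

Put $\varrho=e^{-t}$. Poisson summation gives

$$S(\vartheta)=\sum_ls_l\sum_{m\in\mathbb Z}\frac{2lt}{l^2t^2+(\vartheta+2\pi m)^2}.$$

The terms with $m\ne0$ contribute $O(1)$, uniformly in $t$. Setting $t=x\vartheta$ in the remaining terms proves (9). Finally, $S(0)\ge s_1/(1-\varrho)\ge s_1T/2$. ∎

For the next two lemmas, normalize $L=1$, $\theta^*=0$ and $F(0)=0$, so that $q^2I\preceq A\preceq I$. Write $\|x\|_A^2=\langle Ax,x\rangle$.

The state of the algorithm is $X=(\theta,\delta)$, where $\delta_k=\theta_k-\theta_{k-1}$. Put

$$z=\theta+\eta\delta,\qquad\Phi X=(z-Az,\ \eta\delta-Az),\qquad\iota\xi=(-\xi,-\xi).$$

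Then (4) reads $X_{k+1}=\Phi X_k+\iota\xi_k$, where

$$\xi_k=\mathcal A_kz_k+b_k+\frac{w_k}{\mu_h},\qquad\mathcal A_k=\frac1N\sum_nu_{n,k}A_n,\qquad b_k=\frac1N\sum_nu_{n,k}g_n^*. \tag{10}$$

Define $m(X)=q\theta+(1-q)\delta$ and $m^\circ(X)=m(\Phi X)$. Our energy is Nesterov's Lyapunov function [21] with an added gradient term:

$$W(X)=F(\theta)+\tfrac14\|A\theta\|^2+\tfrac12\|m\|^2.$$

Because $q\|\theta\|\le\|\theta\|_A$, we have $W\asymp\|\theta\|_A^2+\|\delta\|^2$.

For $r\in\{-1,0,1\}$, let $|X|_r^2=W(A^{r/2}X)$, where $A^{r/2}$ acts on both components. These are Euclidean norms, and $|X|_1\le|X|_0$.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that*

$$W(\Phi X+\iota\xi)\le(1-q)|X|_0^2-c_0|X|_1^2-\langle\xi,m^\circ\rangle+\tfrac32\|\xi\|^2. \tag{11}$$

*Proof.* Put $g=Az$, $\theta^+=z-g-\xi$ and $g^+=A\theta^+$. Also put

$$\bar m=z-(1-q)\theta=(1-q)m+q^2z.$$

Then $m^\circ=\bar m-g$, and the new value of $m$ is $m^\circ-\xi$. We have

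$$\begin{aligned}
F(\theta^+)&\le F(z)-\tfrac12\|g\|^2-\tfrac12\|g^+\|^2-\langle g^+,\xi\rangle,\\
F(z)&\le(1-q)\big(F(\theta)-\tfrac{\eta^2}2\|\delta\|_A^2\big)+\langle g,\bar m\rangle-\tfrac{q^3}2\|z\|^2,\\
\tfrac12\|m^\circ-\xi\|^2&\le\tfrac{1-q}2\|m\|^2+\tfrac{q^3}2\|z\|^2-\langle g,\bar m\rangle+\tfrac12\|g\|^2-\langle\xi,m^\circ\rangle+\tfrac12\|\xi\|^2.
\end{aligned}$$

The first line rearranges $F(z)\ge F(\theta^+)+\langle g^+,z-\theta^+\rangle+\frac12\|g-g^+\|^2$. The second combines

$$F(z)=F(\theta)+\langle g,z-\theta\rangle-\tfrac{\eta^2}2\|\delta\|_A^2\quad\text{and}\quad F(z)\le\langle g,z\rangle-\tfrac{q^2}2\|z\|^2$$

with weights $1-q$ and $q$. The third uses convexity of the squared norm on $\bar m=(1-q)m+q(qz)$.

Add the three lines, add $\frac14\|g^+\|^2$ to both sides, and use $-\frac14\|g^+\|^2-\langle g^+,\xi\rangle\le\|\xi\|^2$. This gives (11) with

$$(1-q)\big(\tfrac14\|A\theta\|^2+\tfrac{\eta^2}2\|\delta\|_A^2\big)$$

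in place of $c_0|X|_1^2$. Since $q\le1/4$, this quantity is at least a constant times $|X|_1^2$. ∎

The map $\Phi$ commutes with powers of $A$. Taking $\xi=0$ therefore gives $|\Phi X|_r^2\le(1-q)|X|_r^2$. We also have

$$\begin{gathered}
\|A^{(r+1)/2}\theta\|+\|A^{(r+1)/2}z\|+\|A^{r/2}\delta\|+\|A^{r/2}m^\circ\|\le C|X|_r,\\
|\iota\xi|_r\le C\|A^{r/2}\xi\|.
\end{gathered} \tag{12}$$

For symmetric $H$, the matrix $A^{-1/2}HA^{-1/2}$ is symmetric and similar to $HA^{-1}$. Hence

$$\|A^{-1/2}HA^{-1/2}\|\le\|HA^{-1}\|. \tag{13}$$

Define $p_n(X)=-\langle A_nz,m^\circ\rangle$ and $l_n(X)=-\langle g_n^*,m^\circ\rangle$. We use the same symbol for a quadratic form and its symmetric bilinear form.

**Lemma 5.** *We have*

$$|p_n(X,X')|\le CB|X|_1|X'|_0,\qquad|l_n(X)|\le C\|g_n^*\||X|_0. \tag{14}$$

*Moreover, uniformly in $J$,*

$$\Big|\sum_{j<J}p_n(\Phi^jX)\Big|\le CB|X|_0^2,\qquad\Big|\sum_{j<J}l_n(\Phi^jX)\Big|\le C\|g_n^*\||X|_{-1}. \tag{15}$$

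*Proof.* By the definition of $B$ and (13),

$$|\langle A_nz,m'^\circ\rangle|\le B\|Az\|\|m'^\circ\|,\qquad|\langle A_nz',m^\circ\rangle|\le B\|z'\|_A\|m^\circ\|_A.$$

With (12), this proves (14).

Along $X_j=\Phi^jX$, we have $m_j^\circ=\delta_{j+1}+q\theta_j$. Consequently,

$$\begin{aligned}
-p_n(X_j)={}&\tfrac12\langle A_n\theta_{j+1},\theta_{j+1}\rangle-\tfrac12\langle A_n\theta_j,\theta_j\rangle\\
&-\tfrac12\langle A_n\delta_{j+1},\delta_{j+1}\rangle+\eta\langle A_n\delta_j,\delta_{j+1}\rangle+q\langle A_nz_j,\theta_j\rangle.
\end{aligned}$$

The first line telescopes to at most $CB|X|_0^2$ in modulus. The second is at most $CB(|X_j|_1^2+q|X_j|_0^2)$ in modulus. By (11), $\sum_j(c_0|X_j|_1^2+q|X_j|_0^2)\le|X|_0^2$, which proves the first bound in (15).

The second bound follows from $\sum_{j<J}m_j^\circ=\theta_J-\theta_0+q\sum_{j<J}\theta_j$ and $\|\theta_j\|\le C(1-q)^{j/2}|X|_{-1}$. ∎

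Let $\mathbb E_k$ condition on the channel states through slot $k$ and the receiver noise through slot $k-1$.

**Lemma 6.** *Let $V_k,Y_k,Z_k$ be nonnegative and adapted, with $(Y_k)$ stationary and $\mathbb EZ_k\le\bar Z$. Suppose that*

$$\mathbb E_kV_{k+1}\le(1-q/4+Y_k)V_k+Z_k. \tag{16}$$

*Then there are events $\mathcal O_k$, determined by $(Y_j)$, with $\mathbb P(\mathcal O_k)\le8\,\mathbb EY_0/q$ and*

$$\mathbb E[V_k\mathbf 1_{\mathcal O_k^c}]\le e^{-qk/8}\,\mathbb EV_0+C\bar Z/q.$$

*Proof.* Set $Q_0=0$ and $Q_{k+1}=\max\{0,Q_k+Y_k-q/8\}$. Then

$$\mathbb E_k[e^{-Q_{k+1}}V_{k+1}]\le e^{-q/8}e^{-Q_k}V_k+Z_k.$$

Iterate this inequality and take $\mathcal O_k=\{Q_k>0\}$. Since $Q_k=\max_{0\le i\le k}\sum_{j=k-i}^{k-1}(Y_j-q/8)$, Lemma 2 bounds $\mathbb P(\mathcal O_k)$. ∎

### B. Proof of Theorem 1

In the normalized units, put

$$\varsigma^2=\frac{\bar B\nu^2}N,\qquad\upsilon^2=\frac{\nu^2G}N,\qquad\tau=\min\{T,1/q\},\qquad\sigma^2=\frac{\mathbb E\|w_k\|^2}{\mu_h^2}.$$

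We may assume $\varsigma^4\le q$. Otherwise (6) allows $\mathcal O_k$ to be the whole sample space.

*Step 1: Constructing the auxiliary functions.* Define a quadratic form and a linear form by

$$\mathcal C_k=\frac1N\sum_n\sum_{j\ge0}\mathbb E_k[u_{n,k+j}]\;p_n\circ\Phi^j,\qquad\mathcal L_k=\frac1N\sum_n\sum_{j\ge0}\mathbb E_k[u_{n,k+j}]\;l_n\circ\Phi^j.$$

The series converge because $\Phi$ is a strict contraction. Both forms are stationary and depend only on the channel. With $\bar{\mathcal L}_k=\mathbb E_k\mathcal L_{k+1}$, they satisfy

$$\begin{aligned}
\mathcal C_k(X)&=-\langle\mathcal A_kz,m^\circ\rangle+(\mathbb E_k\mathcal C_{k+1})(\Phi X),\\
\mathcal L_k(X)&=-\langle b_k,m^\circ\rangle+\bar{\mathcal L}_k(\Phi X).
\end{aligned} \tag{17}$$

*Step 2: Bounding the auxiliary functions.* Unprimed norms of forms are taken with respect to $|\cdot|_0$. Let $\|\mathcal C\|'$ be the bilinear norm with respect to $|\cdot|_1\times|\cdot|_0$. Let $\|\mathcal L\|'$ be the norm dual to $|\cdot|_{-1}$. Put $a_k=\|\mathcal A_kA^{-1}\|$.

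Each form is an average of $N$ independent centered terms. Summation by parts, (15) and the first condition in (2) bound node $n$'s terms in $L^4$. The bounds are $CB\nu$ for $\|\mathcal C_k\|$ and $C\nu\|g_n^*\|$ for $\|\mathcal L_k\|'$.

For the other two norms, use (14) and

$$\Big[\sum_j(1-q)^{j/2}|\hat u_j|\Big]_4\le C\nu\tau.$$

The form $\bar{\mathcal L}_k-\mathcal L_k$ has the forecast differences as its coefficients, so (14) and the first condition in (2) apply to it. Lemma 1 now gives the following bounds.

| Quantity | Bound on its $L^4$ norm |
|---|---|
| $a_k$, $\lVert\mathcal C_k\rVert$ | $C\varsigma$ |
| $\lVert\mathcal C_k\rVert'$ | $C\tau\varsigma$ |
| $\lVert b_k\rVert$, $\lVert\mathcal L_k\rVert'$, $\lVert\bar{\mathcal L}_k-\mathcal L_k\rVert$ | $C\upsilon$ |
| $\lVert\mathcal L_k\rVert$ | $C\tau\upsilon$ |

Let $\Xi_k=\mathbb E_k\|\mathcal L_{k+1}\|^2-\|\mathcal L_k\|^2$. It has mean zero by stationarity. Jensen's inequality gives $\Xi_k\ge-2\|\mathcal L_k\|\|\bar{\mathcal L}_k-\mathcal L_k\|$. Therefore

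$$\mathbb E|\Xi_k|\le C\tau\upsilon^2. \tag{18}$$

*Step 3: Developing the drift inequality.* Truncate $\mathcal C_k$ to $\tilde{\mathcal C}_k=\mathcal C_k\mathbf 1\{\|\mathcal C_k\|\le\frac12\}$, so that $\|\mathcal C_k-\tilde{\mathcal C}_k\|\le8\|\mathcal C_k\|^4$. Set

$$V_k=W(X_k)+\tilde{\mathcal C}_k(X_k)+\mathcal L_k(X_k)+\|\mathcal L_k\|^2.$$

Then

$$\tfrac14W(X_k)\le V_k\le2W(X_k)+2\|\mathcal L_k\|^2. \tag{19}$$

Put $\mathcal D_k=\mathbb E_k\tilde{\mathcal C}_{k+1}$ and $y_k^4=a_k^4+\|\mathcal C_k\|^4+\mathbb E_k\|\mathcal C_{k+1}\|^4$. Thus $\|\mathcal D_k\|\le\min\{\frac12,y_k\}$ and $\mathbb Ey_k^4\le C\varsigma^4$.

Write $X=X_k$. Conditionally on the past, $X_{k+1}$ depends only on $w_k$, which is centered and independent of the next channel state. Expand the forms at $\Phi X+\iota\xi_k$ and use (11). By (17), the first-order fading terms combine to $\tilde{\mathcal C}_k(X)+\mathcal L_k(X)$, up to the truncation error. We obtain

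$$\begin{aligned}
\mathbb E_kV_{k+1}\le{}&V_k-q|X|_0^2-c_0|X|_1^2+8y_k^4|X|_0^2+\Xi_k+\bar{\mathcal L}_k(\iota b_k)\\
&+2\mathcal D_k(\Phi X,\iota\mathcal A_kz)+C\,\mathbb E_k\|\xi_k\|^2\\
&+2\mathcal D_k(\Phi X,\iota b_k)+\bar{\mathcal L}_k(\iota\mathcal A_kz).
\end{aligned} \tag{20}$$

We have $\|\mathcal A_kz\|\le Ca_k|X|_1$ and $|X|_1\le|X|_0$. The second line of (20) is therefore at most

$$Cy_k^2|X|_0|X|_1+C(\|b_k\|^2+\sigma^2)\le\tfrac{c_0}2|X|_1^2+Cy_k^4|X|_0^2+C(\|b_k\|^2+\sigma^2).$$

This inequality is the source of the power $N^{-2}$ in (6).

By (12) and (13), $|\iota\mathcal A_kz|_{-1}\le Ca_k|X|_0$. Hence the third line of (20) is at most $\min\{e_k|X|_0,\ e_k'|X|_1\}$, where

$$\begin{aligned}
e_k&=C\big(\|b_k\|\,\mathbb E_k\|\mathcal C_{k+1}\|+a_k\|\bar{\mathcal L}_k\|'\big),\\
e_k'&=C\big(\|b_k\|\,\mathbb E_k\|\mathcal C_{k+1}\|'+a_k\|\bar{\mathcal L}_k\|\big).
\end{aligned}$$

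Bound this minimum by the geometric mean. Young's inequality then bounds it by

$$\tfrac q2|X|_0^2+\tfrac{c_0}2|X|_1^2+Ce_ke_k'/\sqrt q.$$

Step 2 and Hölder's inequality give

$$\mathbb E[e_ke_k']/\sqrt q\le C\varsigma^2\tau\upsilon^2/\sqrt q\le C\tau\upsilon^2.$$

Using (19), we conclude that (16) holds with $Y_k=Cy_k^4$ and

$$Z_k=C\Big(|\Xi_k|+\|\bar{\mathcal L}_k\|\|b_k\|+\|b_k\|^2+\frac{e_ke_k'}{\sqrt q}+q\|\mathcal L_k\|^2+\sigma^2\Big).$$

Since $1\le\tau\le1/q$, Step 2 and (18) give $\mathbb EZ_k\le C(\tau\upsilon^2+\sigma^2)$.

*Step 4: Deriving the error bound.* Initially $\delta_0=0$, so $W(X_0)\le\frac52\Delta_0$ and $\mathbb EV_0\le5\Delta_0+C\tau\upsilon^2/q$. Also $\Delta_k\le4V_k$. Lemma 6 yields $\mathbb P(\mathcal O_k)\le C\varsigma^4/q$ and

$$\mathbb E[\Delta_k\mathbf 1_{\mathcal O_k^c}]\le20e^{-qk/8}\Delta_0+C(\tau\upsilon^2+\sigma^2)/q.$$

Restoring the scale $L$ gives (6) and (7). ∎

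### C. Proof of Theorem 2

From here on, constants may depend on the gain law, but not on $N$, $T$, $q$ or $\lambda$.

With identical nodes, the eigendirections decouple. Let $\lambda$ be an eigenvalue of $\beta\mu_hA$. The corresponding error coordinate obeys

$$x_{k+1}=(1-\lambda-\lambda\epsilon_k)\big(x_k+\eta_{k-1}(x_k-x_{k-1})\big). \tag{21}$$

We may assume $x_{-1}=x_0\ne0$. Lemma 1 gives $[\epsilon_k]_4\le CN^{-1/2}$.

Without fading and with constant momentum $\eta$, the characteristic roots for $q^2\le\lambda\le1$ are $\zeta$ and $\bar\zeta$, where

$$\zeta=\frac{1-\lambda+i\sqrt{(1-\lambda)(\lambda-q^2)}}{1+q},\qquad|\zeta|^2=\eta(1-\lambda).$$

For $q^2<\lambda<1$, write $\zeta=|\zeta|e^{i\omega}$. Then $\sin^2\omega=(\lambda-q^2)/(1-q^2)$. Put

$$\alpha=\frac{\lambda}{(1-\lambda)\sin\omega}.$$

For small $\lambda\ge2q^2$, both $\omega$ and $\alpha$ are comparable to $\sqrt\lambda$. Both equal $\sqrt\lambda\,(1+O(\lambda+q^2/\lambda))$.

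The leading correction in the next lemma is the classical one [13]. We need a remainder that is uniform in $T$.

**Lemma 7.** *For GM or RH there is $\lambda_0>0$ with the following property. Let $q\ge0$, $0<\lambda\le\lambda_0$, $\lambda\ge2q^2$, and $0<\eta_k=\eta+O(1/k)$. Almost surely, every limit point of $\frac1k\log(|x_k|+|x_{k-1}|)$ equals*

$$\log|\zeta|+\frac{\alpha^2}{8N}S(2\omega)+O\Big(\frac{\lambda\tau'}{N^{3/2}}+\frac{\lambda^2}N\Big),\qquad\tau'=\min\{T,\lambda^{-1/2}\}. \tag{22}$$

Steps 1–3 prove the lemma. Steps 4 and 5 deduce the theorem.

*Step 1: Passing to amplitude and phase.* Put $y_k=x_k-\bar\zeta x_{k-1}$. For fixed $\lambda$ and $q$, its modulus is comparable to $|x_k|+|x_{k-1}|$.

With constant momentum and $z_k=x_k+\eta(x_k-x_{k-1})$, direct substitution gives

$$y_{k+1}=\zeta y_k-\lambda\epsilon_kz_k,\qquad(1-\lambda)z_k=\operatorname{Im}(\zeta^2y_k)/\operatorname{Im}\zeta.$$

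Set $\psi_k=2\arg(\zeta y_k)+\omega$ and $\chi_k=y_{k+1}/(\zeta y_k)$. Then

$$\chi_k=1-t_k+o(1),\qquad t_k=\frac{\alpha\epsilon_k}{2i}\big(e^{i\omega}-e^{-i\psi_k}\big). \tag{23}$$

The $o(1)$ term is absent for constant momentum. In general it is of order $(1+|\epsilon_k|)/k$ for fixed parameters, so it tends to zero almost surely. It follows that

$$\begin{gathered}
e^{i\psi_{k+1}}=e^{i\psi_k+2i\omega}\,\chi_k/\bar\chi_k,\\
\chi_k/\bar\chi_k=1+i\alpha\epsilon_k(\cos\omega-\cos\psi_k)+O(\alpha^2\epsilon_k^2)+o(1).
\end{gathered} \tag{24}$$

To expand $\log|\chi_k|$, we must control values of $\chi_k$ near zero. Let $\lambda'=\lambda/(1-\lambda)$. The real-linear map $y_k\mapsto y_{k+1}/\zeta$ has determinant $(1-\lambda'\epsilon_k)\eta_{k-1}/\eta$ and norm at most $1+\alpha|\epsilon_k|+o(1)$. For small $\lambda_0$ it is almost surely invertible, so $y_k\ne0$.

Use Taylor's formula when $\alpha|\epsilon_k|\le\frac12$. Otherwise, bound $|\chi_k|$ above by the norm and below by the modulus of the determinant divided by the norm. This gives

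$$\big|\log|\chi_k|+\operatorname{Re}(t_k+t_k^2/2)\big|\le C\alpha^3|\epsilon_k|^3+\Theta_k+o(1), \tag{25}$$

where $\Theta_k=-\log|1-\lambda'\epsilon_k|\cdot\mathbf 1\{|1-\lambda'\epsilon_k|<\frac12\}$.

For RH, $\Theta_k=0$ when $\lambda_0$ is small. For GM, $\epsilon_k$ has a centered log-concave density with variance $\mathrm{CV}^2/N$. Such a density is at most $CN^{-3/2}|x|^{-4}$ at $x$. Integration gives $\mathbb E\Theta_k\le C\lambda^3N^{-3/2}$.

*Step 2: Averaging the oscillating terms.* Angle brackets now denote limiting time averages, along a subsequence on which all the finitely many averages below converge. Every subsequence contains such a subsequence. The joint channel chain is ergodic, so integrable functions of its state average to their means.

Let $P$ be the transition operator of this chain. It is self-adjoint on $L^2$ by reversibility. For a state function $U\in L^2$ and $m\in\{\pm1,\pm2\}$, put

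$$H=(I-e^{2im\omega}P)^{-1}U.$$

The spectrum of $P$ is real, so $[H]_2\le[U]_2/|\sin2m\omega|\le C[U]_2/\omega$.

The phase $\psi_{k+1}$ is known at time $k$. Hence $(H_{k+1}-(PH)_k)e^{im\psi_{k+1}}$ is a martingale difference with bounded second moment, and it averages to zero. Using $e^{2im\omega}PH=H-U$ and (24), we get

$$\langle Ue^{im\psi}\rangle=\big\langle(H-U)e^{im\psi}\big((\chi/\bar\chi)^m-1\big)\big\rangle. \tag{26}$$

The last factor is at most $C\alpha|\epsilon|+o(1)$ in modulus. The Cauchy–Schwarz inequality and $\alpha\asymp\omega$ yield

$$|\langle Ue^{im\psi}\rangle|\le CN^{-1/2}[U]_2. \tag{27}$$

*Step 3: Computing the exponent.* Apply (26) with $U=\epsilon$ and $m=1$. Then

$$J:=H-U=\sum_{j\ge1}e^{2i\omega j}P^j\epsilon.$$

Summation by parts, the two conditions in (2), and Lemma 1 give $[J]_4\le C\tau'N^{-1/2}$.

Insert (24) in (26), and note that

$$e^{i\psi}(\cos\omega-\cos\psi)=-\tfrac12+e^{i\psi}\cos\omega-\tfrac12e^{2i\psi}.$$

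The two oscillating terms are bounded by (27) with $U=J\epsilon$. Thus

$$\langle\epsilon e^{i\psi}\rangle=-\frac{i\alpha}{2N}\sum_{j\ge1}e^{2i\omega j}R(j)+O(\alpha\tau'N^{-3/2}).$$

Since $\operatorname{Re}t=\frac12\alpha\epsilon(\sin\omega+\sin\psi)$ and $\langle\epsilon\rangle=0$,

$$-\langle\operatorname{Re}t\rangle=\frac{\alpha^2}{4N}\sum_{j\ge1}R(j)\cos2\omega j+O(\alpha^2\tau'N^{-3/2}).$$

Similarly, (27) with $U=\epsilon^2$ gives

$$-\tfrac12\langle\operatorname{Re}t^2\rangle=\frac{\alpha^2}{8N}R(0)\cos2\omega+O(\alpha^2N^{-3/2}).$$

Adding these and using (25) proves (22).

*Step 4: Treating the ends of the spectrum.* Let the momentum be constant and let $\lambda\in[q^2,1]$. Write $\zeta=\zeta_1+i\zeta_2$ and $\ell=\max\{\zeta_2,\sqrt\lambda N^{-1/4}\}$. In the coordinates $(x_k-\zeta_1x_{k-1},\ \ell x_{k-1})$, the unfaded recursion has matrix

$$\begin{pmatrix}\zeta_1&-\zeta_2^2/\ell\\ \ell&\zeta_1\end{pmatrix}.$$

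Its norm is at most $|\zeta|+\sqrt\lambda N^{-1/4}$. Fading adds a matrix of norm at most $C\lambda|\epsilon_k|/\ell$. By the ergodic theorem and $\log x\le x-1$, the exponent is at most

$$|\zeta|-1+C\sqrt\lambda N^{-1/4}.$$

For $\lambda\le2q^2$, this is at most $-q(1-CN^{-1/4})$, because $|\zeta|\le1-q$. For $\lambda\ge\lambda_0$ and large $N,\kappa$, it is at most $-\lambda_0/4\le-q$.

*Step 5: Optimizing over the channel and the curvature.* Let $2q^2\le\lambda\le\lambda_0$. By (9),

$$\sup_T\frac{\alpha^2}{8N}S(2\omega)=\frac{\Lambda\sqrt\lambda}{16N}+O\Big(\frac{\lambda+q}N\Big).$$

Also $\log|\zeta|\le-q-\lambda/2$, with equality up to $O(q^3+\lambda^2)$. By Lemma 7, the exponent is at most

$$-q\Big(1-\frac CN\Big)-\frac\lambda2\Big(1-\frac CN\Big)+\frac{\sqrt\lambda}N\Big(\frac\Lambda{16}+\frac C{\sqrt N}\Big).$$

Maximizing this quadratic in $\sqrt\lambda$, and using Step 4, proves (a).

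For (b), choose $\lambda=\max\{2q^2,(\Lambda/16N)^2\}$ and choose $T$ from Lemma 3 with $\vartheta=2\omega$. If the second entry attains the maximum, Lemma 7 gives the lower bound

$$\frac{\Lambda^2}{512N^2}-q-O\big(q^3+q/N+N^{-5/2}\big).$$

Otherwise $N^{-2}=O(q^2)$, and Lemma 7 gives $-q-O(q^2)$, which also suffices. Take $A=\operatorname{diag}(\mu,\lambda L,L)$ and an initial error with nonzero second coordinate. ∎

### D. Proof of Theorem 3

*Step 1: Sufficiency.* In the notation of Appendices A and B,

$$|\langle\mathcal A_kz,m^\circ\rangle|\le c_0|X|_1^2+Ca_k^2W,\qquad|\langle b_k,m^\circ\rangle|\le\tfrac q2W+C\|b_k\|^2/q.$$

Also $\|\mathcal A_kz\|^2\le Ca_k^2W$. By Lemma 4, (16) holds with

$$V_k=W(X_k),\qquad Y_k=Ca_k^2,\qquad Z_k=C(\|b_k\|^2/q+\sigma^2).$$

Lemma 1 gives $\mathbb Ea_k^2\le C\bar B\,\mathrm{CV}^2/N$, and $\mathbb E\|b_k\|^2=\mathrm{CV}^2G/N$. Lemma 6 proves (a).

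*Step 2: The map over one period.* For (b), choose $\lambda=q^2+(1-q^2)\sin^2(\pi/M)$, with $A$ and the initial error as at the end of Appendix C. Then $\omega=\pi/M$, $\alpha M\to\pi$ and $|\zeta|^M\ge1-C/M$.

The averaged gain error is

$$\epsilon_k=\bar a\cos(2\omega k+\bar\varphi),\qquad\bar ae^{i\bar\varphi}=\frac aN\sum_ne^{i\varphi_n}.$$

By rotation invariance, $\bar\varphi$ is uniform and independent of $\bar a$. Put $b=\alpha M\bar a/4$. The central limit theorem and $N=o(M^2)$ give $b\to0$ and $bM\to\infty$ in probability.

By (23), $Y_k=\zeta^{-k}y_k$ obeys the $M$-periodic recursion

$$Y_{k+1}=Y_k-\frac{\alpha\epsilon_k}{2i}\big(e^{i\omega}Y_k-e^{-i\omega(2k+3)}\bar Y_k\big).$$

Over one period, $\sum\epsilon_k=0$ and $\sum\epsilon_ke^{-2i\omega k}=M\bar ae^{i\bar\varphi}/2$. Each step differs from the identity by at most $\alpha\bar a$ in norm. Hence

$$Y_{k+M}=Y_k+be^{i\varphi'}\bar Y_k+O(b^2)|Y_k|,\qquad\varphi'=\bar\varphi-3\omega-\pi/2.$$

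*Step 3: An expanding cone.* Write $Y=e^{i\varphi'/2}(U+iU')$ with $U,U'$ real. Up to $O(b^2)|Y|$, one period multiplies $U$ by $1+b$ and $U'$ by $1-b$.

On the cone $|U'|\le b^{-1/2}|U|$, the error is $O(b^{3/2})|U|$. For small $b$, the cone is therefore invariant, and $|U|$ grows by a factor of at least $1+b/2$ per period.

Given $\bar a$, the fixed nonzero vector $Y_0$ lies in the cone with probability $1-O(\sqrt b)$. Finally, $|\zeta|^M(1+b/2)>1$ once $bM$ is large. This proves (b). ∎

### E. Proof of Theorem 4

Lemma 7 applies with $q=0$ and $\eta=1$. Choosing $\lambda=(\Lambda/16N)^2$ and $T$ as in Step 5 of Appendix C proves (a).

For (b), fix $N$ and $T$ and let $\beta\to0$. Every eigenvalue $\lambda$ of $\beta\mu_hA$ then tends to zero, $\alpha^2/\lambda\to1$, and $S(2\omega)\to S(0)$. Lemma 3 gives $\tau'\le T\le CS(0)$. By (22), every coordinate with nonzero initial error has exponent

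$$\lambda\Big(-\frac12+\frac{S(0)}{8N}\big(1+O(N^{-1/2})\big)+o(1)\Big).$$

For $N\ge N_0(\varepsilon)$ and sufficiently small $\beta$, this has the stated sign. ∎

## References

[1] R. Paul, Y. Friedman and K. Cohen, "Accelerated gradient descent learning over multiple access fading channels," arXiv:2107.12452, 2021.

[2] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[3] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, 2020.

[4] H. Wen, N. Michelusi, O. Simeone, Y. Yang and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[5] M. Xiang, N. Michelusi, Y. C. Eldar and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

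[6] M. Assran and M. Rabbat, "On the convergence of Nesterov's accelerated gradient method in stochastic settings," *ICML*, 2020.

[7] K. Gupta, J. W. Siegel and S. Wojtowytsch, "Nesterov acceleration despite very noisy gradients," arXiv:2302.05515, 2023.

[8] W. B. Wu, "Geometric moment contraction for stochastic Nesterov acceleration," arXiv:2609.31303, 2026.

[9] T. T. Doan, L. M. Nguyen, N. H. Pham and J. Romberg, "Convergence rates of accelerated Markov gradient descent with applications in reinforcement learning," arXiv preprint, 2020.

[10] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines, "First order methods with Markovian noise: From acceleration to variational inequalities," *NeurIPS*, 2023.

[11] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[12] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe and M. White, "Resonance in weight space: Covariate shift can drive divergence of SGD with momentum," *ICLR*, 2022.

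[13] L. Arnold, G. Papanicolaou and V. Wihstutz, "Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications," *SIAM J. Appl. Math.*, 1986.

[14] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators*. Springer, 1992.

[15] C. Sadel and H. Schulz-Baldes, "Positive Lyapunov exponents and localization bounds for strongly mixing potentials," *Adv. Theor. Math. Phys.*, 2008.

[16] G. Blankenship and G. C. Papanicolaou, "Stability and control of stochastic systems with wide-band noise disturbances. I," *SIAM J. Appl. Math.*, 1978.

[17] B. Shi, S. S. Du, M. I. Jordan and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, 2022.

[18] D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward, "Matrix concentration for products," *Found. Comput. Math.*, 2022.

[19] K. Petersen, *Ergodic Theory*. Cambridge University Press, 1983.

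[20] G. L. Stüber, *Principles of Mobile Communication*, 4th ed. Springer, 2017.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
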